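# Sequential Data Augmentation for Next-Item Prediction: Tight Rates and an Optimal Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender is trained on input–target pairs cut from user histories, and its accuracy depends strongly on how those pairs are weighted. We determine, up to universal constants, the worst-case next-item excess risk of **every** weighting of target positions, once the model class and the user population are large enough. Histories are stationary but may be arbitrarily dependent, and the model class may be misspecified.

With $m$ users and $e^d$ candidate models, the best risk attainable from the training objective with weights $w$ is of order $\kappa(w)\sqrt{d/m}$, where $\kappa$ is an explicit function of the Fourier transform of $w$. A history with $n$ targets is thus worth $\kappa(w)^{-2}$ independent examples. This number is $\Theta(1)$ for each of Last-Target, Multi-Target and Slide-Window. It is $\Theta(n^{2/3})$ for the best member of the GenPAS family that unifies them. We construct a strategy, Bessel-Window, that attains the optimal value $\Theta(n)$.

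## 1 Introduction

Generative recommendation predicts a user's next interaction from the preceding ones. Before training, each history must be converted into input–target pairs. One may keep only the final target (Last-Target, LT), keep all targets (Multi-Target, MT), or keep all contiguous windows (Slide-Window, SW).

Lee et al. [1] found that this choice can matter more than the architecture. They embedded the three strategies in a three-parameter family, GenPAS, and asked whether the standard choices are optimal. Their theorem is an upper bound on the error of the marginal target distribution when the items of a history are independent. They left lower bounds open.

Dependence between items is the reason to use a sequential model, and the quantity that matters is the trained model's loss on the next item. We therefore ask: *how much is a history worth under a given augmentation, and which augmentation extracts the most from it?*

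The usual measure for weights $w$ is the effective sample size $1/\|w\|_2^2$. It favors MT and suggests that recency weighting is useful only under drift. We show that both conclusions fail when dependence is unrestricted.

Our contributions are the following.

- **Characterization.** We prove matching upper and lower bounds for every target weighting (Theorem 1). The lower bound covers every rule that selects a model from the training objective, whatever is done to the inputs.
- **Limits of Existing Strategies.** In the worst case, MT and SW improve on LT by at most a constant factor. Tuning GenPAS gives a polynomial improvement but remains polynomially suboptimal (Theorem 2).
- **Optimal Strategy.** Bessel-Window is an explicit sampling distribution, with no tuning parameters, that attains the rate of $mn$ independent examples (Theorem 3).

Proofs and the extension to unequal history lengths are in the appendix.

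## 2 Preliminaries

Throughout, $c,C>0$ are universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### 2.1 Problem Setup

User $u\in\{1,\dots,m\}$ generates input–target pairs $(x_{u,t},y_{u,t})_{t\in\mathbb Z}$, with targets in a finite catalog $\mathcal I$. Times $-n,\dots,-1$ are used for training, where $n\ge2$. Time $0$ is used for testing. As in leave-last-out evaluation, the test users are the training users.

**Assumption 1 (Independent Users).** Different users are independent. Their laws may differ.

**Assumption 2 (Stationary Histories).** Each user's sequence of pairs is strictly stationary.

Assumption 2 holds if the item sequence is stationary and the input is a fixed-length window of preceding items. It allows permanent tastes, cycles and unbounded memory.

Let $\mathcal F$ be a finite model class with $\log|\mathcal F|\le d$, and let $\ell(f;x,y)\in[0,1]$ be a loss. Write $\ell_{u,t}\in[0,1]^{\mathcal F}$ for the vector of losses on the pair $(x_{u,t},y_{u,t})$. We assume $1\le d\le m$ and set
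$$\varepsilon=\sqrt{d/m}.$$

### 2.2 Training Data Construction

A *strategy* is a probability vector $w=(w_1,\dots,w_n)$, where $w_k$ is the weight of the target $k$ steps before the test item. The training objective and the test loss are the vectors
$$L_w=\frac1m\sum_{u}\sum_{k=1}^n w_k\,\ell_{u,-k},\qquad L_0=\frac1m\sum_u\ell_{u,0}.$$

**Existing Strategies.** GenPAS has a user exponent $\alpha$, a target exponent $\beta$ and an input exponent $\gamma$. Its target weights are
$$w^\beta_k\propto(n+1-k)^\beta .$$
MT, SW and LT have $\beta=0$, $1$ and $\infty$, respectively. The exponent $\alpha$ matters only for unequal lengths, which Appendix A treats. Our upper bounds use training inputs of the same form as the test inputs. Our lower bounds hold for every $\gamma$ and every other transformation of the inputs.

**Learners.** A *learner* is any possibly randomized map from $L_w$ to a model $\hat f\in\mathcal F$. Examples are empirical risk minimization (ERM) with any fixed regularizer, and the *Gibbs learner*, which draws $\hat f$ with probability $p_f\propto e^{-\eta L_w(f)}$. Some restriction on data access is needed to compare strategies, since a procedure that reads the raw histories can ignore $w$.

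The *risk of a strategy* is
$$\mathcal R(w)=\sup_{\mathcal I,\mathcal F,\ell}\ \inf_{\text{learners}}\ \sup_{\text{user laws}}\Big\{\mathbb E L_0(\hat f)-\min_{f\in\mathcal F}\mathbb E L_0(f)\Big\}.$$
The classical rate for $mn$ independent examples is $\varepsilon/\sqrt n$. We therefore call $(\varepsilon/\mathcal R(w))^2$ the *effective length* of a history.

## 3 Analysis of Augmentation Strategies

### 3.1 The Risk of an Arbitrary Strategy

For $\theta\in\mathbb R$, define
$$W(\theta)=\sum_{k=1}^n w_ke^{ik\theta},\qquad A=|W|^2,\qquad B=A-\operatorname{Re}W .$$
With $B_+=\max(B,0)$ and $0/0=0$, let
$$\boxed{\ \kappa(w)=\max_\theta\frac{B_+(\theta)}{\sqrt{A(\theta)+B_+(\theta)}}\ }$$

**Theorem 1.** *Under Assumptions 1 and 2, every strategy satisfies*
$$\mathcal R(w)\le C\big(\kappa(w)\,\varepsilon+\varepsilon^{3/2}\big).$$
*If $d\ge C/\kappa(w)$, it also satisfies*
$$\mathcal R(w)\ge c\,\kappa(w)\,\varepsilon .$$
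*Moreover, $\kappa(w)\ge1/(2\sqrt n)$. Hence, when $d\ge C\sqrt n$ and $m\ge dn^2$,*
$$\mathcal R(w)\asymp\kappa(w)\sqrt{d/m}\qquad\text{for every }w.$$

**Interpretation.** Suppose tastes oscillate at frequency $\theta$. The resulting fluctuation of the objective has variance proportional to $A(\theta)$. Its covariance with the test loss is proportional to $\operatorname{Re}W(\theta)$. The difference $B(\theta)$ measures the apparent advantage of a model that does not carry over to the next item.

Permanent tastes are harmless, since $B(0)=0$. Slow cycles can be harmful. For MT at $\theta=\pi/n$, we have $|W|\approx2/\pi$ and $\operatorname{Re}W=-1/n$. Such a cycle moves the objective substantially, but the movement is almost uncorrelated with the test loss. Theorem 1 says that one cycle combined with permanent tastes is, up to constants, the worst possible dependence.

### 3.2 The Risk of Existing Strategies

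For GenPAS we can remove the condition $m\ge dn^2$.

**Theorem 2.** *For $\beta\in[-\infty,\infty]$, put $q=1+\max(\beta,0)$ and*
$$\rho(\beta)=\min\Big\{1,\ \frac1q+\sqrt{\frac qn}\Big\}.$$
*If $m\ge d\ge C/\rho(\beta)$, then $\mathcal R(w^\beta)\asymp\rho(\beta)\,\varepsilon$. In particular:*

1. *LT, MT and SW have risk $\asymp\sqrt{d/m}$ whenever $m\ge d\ge C$, however large $n$ is.*
2. *If $m\ge d\ge Cn^{1/3}$, then $\inf_\beta\mathcal R(w^\beta)\asymp\sqrt{d/(mn^{2/3})}$. This order is attained at $\beta=n^{1/3}$.*

Favoring recent targets thus improves the worst-case rate polynomially, even though the data do not drift.

## 4 Bessel-Window: An Optimal Strategy

Since $\kappa^2\le\max B$ and $B=|W-\tfrac12|^2-\tfrac14$, it suffices to keep $W$ within $O(1/n)$ of the disk with diameter $[0,1]$. We achieve this by making $W$ an affine function of an entry of a unitary matrix.

Let $\varphi=\pi/(n+1)$ and $g=\cos^{n+1}\varphi$. **Bessel-Window** (BW) has weights
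$$w^{\rm BW}_k=\frac g{1+g}\sum_{j\ge1}(-1)^{j-1}\binom{k-1}{j-1}\binom{n+1-k}{j}\tan^{2j}\varphi. \tag{1}$$

**Theorem 3.** *The weights (1) are nonnegative, sum to one, and satisfy $\kappa(w^{\rm BW})\le\pi/\sqrt{n+1}$. Consequently, for $d\ge C\sqrt n$ and $m\ge dn^2$,*
$$\mathcal R(w^{\rm BW})\asymp\inf_w\mathcal R(w)\asymp\sqrt{\frac d{mn}} .$$

**Shape of the Weights.** Taking limits term by term as $k/n\to s\in(0,1)$ gives
$$n\,w_k^{\rm BW}\to\frac\pi2\sqrt{\frac{1-s}s}\;J_1\!\big(2\pi\sqrt{s(1-s)}\big),$$
where $J_1$ is the Bessel function. This is the linear profile of SW multiplied by a factor that dips in the middle of the history. Adopting BW changes only the target-sampling step of GenPAS.

| Strategy | Effective length | Range (with $m\ge d$) |
|---|---|---|
| LT, MT, SW | $\Theta(1)$ | $d\ge C$ |
| Best GenPAS | $\Theta(n^{2/3})$ | $d\ge Cn^{1/3}$ |
| Bessel-Window | $\Theta(n)$ | $d\ge C\sqrt n$, $m\ge dn^2$ |
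| Arbitrary $w$ | $\Theta(\kappa(w)^{-2})$ | $d\ge C\sqrt n$, $m\ge dn^2$ |

GenPAS is also polynomially suboptimal when $d\le m<dn^2$; see the remark after Lemma 2.

## 5 Related Work

**Augmentation for Recommendation.** The closest work is [1], from which we take the question and the sampling formulation. Its theory allows position-dependent marginals and assumes independent items, whereas ours allows dependence and assumes stationarity. Zhou et al. [2] and Dang et al. [3] study training-pair construction empirically.

**Weighted Learning from Dependent Data.** Brock and Nagler [4] prove oracle inequalities for weighted ERM in terms of $\|w\|_2$ and mixing coefficients, with a lower bound in a block-dependent model. They measure error under the next marginal distribution, while we measure it on the actual continuation. Kuznetsov and Mohri [5] need no mixing, but their bounds contain a discrepancy term that need not vanish under stationarity.

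Han, Jiang and Wu [6] obtain mixing-free prediction rates in well-specified models by averaging predictors over suffixes. Discounted regret bounds [7] also require no mixing. These results analyze particular procedures. We know of no earlier two-sided characterization for all weightings.

**Techniques.** Our upper bound combines a leave-one-out expansion, as in the cavity method, with the individual-sample mutual information of [8]. Lemma 2 adapts the exponential potential argument of [7]. The condition $B\le0$ is a passivity condition in the sense of control theory. Products of rotations and delays are a standard source of bounded polynomials in pulse design [9], and closely related extremal polynomials appear in [10].

## 6 Conclusions and Future Directions

One Fourier functional determines the worst-case value of an augmentation. It shows that the common strategies can lose almost all the value of a long history, that GenPAS recovers part of it, and that Bessel-Window recovers a constant fraction.

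These are worst-case results with unoptimized constants, and we report no experiments. They do not rank strategies on a particular benchmark with short histories. The lower bound concerns selecting a model from the objective, and does not cover procedures that exploit individual examples or predict outside the class. Open problems include a characterization for all weights when $m<dn^2$, and a joint treatment of dependence and drift.

## Appendix A. Unequal Lengths and Proof of Theorem 1

Let user $u$ have $n_u\le n$ targets, a strategy $w^{(u)}$ depending only on $n_u$, and mass $a_u$, where $a$ is a probability vector. The objective is
$$L=\sum_ua_uY_u,\qquad Y_u=\sum_kw^{(u)}_k\ell_{u,-k}.$$
The test loss is unchanged, and $\mathcal R$ is defined as before. Put $\kappa_u=\kappa(w^{(u)})$ and $\bar\kappa^2=\frac1m\sum_u\kappa_u^2$.

**Theorem 4.**

1. *If $a$ is uniform, then $\mathcal R\le C(\bar\kappa\varepsilon+\varepsilon^{3/2})$.*
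2. *If $a$ is uniform, $d\ge Cn^{3/2}$ and $m\ge8nd$, then $\mathcal R\ge c\bar\kappa\varepsilon$.*
3. *For every $a$, $\mathcal R\ge\frac14\mathrm{TV}(a,\mathrm{uniform})$.*

GenPAS has $a_u\propto n_u^\alpha$. By part 3, when lengths vary, any $\alpha\neq0$ incurs a worst-case bias that more users do not remove.

**Lemma 1.** *Let $B^*=\max_\theta B(\theta)$. Then*
$$B\le\kappa|W|+\kappa^2,\qquad B^*/\sqrt3\le\kappa\le\sqrt{B^*},\qquad\kappa\ge\tfrac12\|w\|_2 .$$

*Proof.* The first bound follows by solving $B_+^2\le\kappa^2(A+B_+)$ for $B_+$. The second uses $0\le A\le1$ and $B\le2$. Averaging the first over $\theta$ and using Parseval's identity gives $\|w\|_2^2\le\kappa\|w\|_2+\kappa^2$, which implies the third. ∎

In particular, $1/(2\sqrt n)\le\kappa\le\sqrt2$.

### A.1 The Upper Bound

We prove Theorem 4(1), which contains the upper bound of Theorem 1. Use the Gibbs learner with $\eta=\tau m$, where
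$$\tau=\frac{\varepsilon}{\bar\kappa+\sqrt\varepsilon}\le\sqrt\varepsilon\le1.$$
The Gibbs distribution satisfies $\langle p,L\rangle\le\min_fL(f)+d/\eta$, and stationarity gives $\mathbb EL=\mathbb EL_0$. The excess risk is therefore at most
$$\frac{\varepsilon^2}\tau+\frac1m\sum_u\Delta_u,\qquad\Delta_u=\mathbb E\langle p,\ell_{u,0}-Y_u\rangle. \tag{2}$$

**Step 1: Remove one user.** Fix $u$ and put
$$\xi_t=\ell_{u,t}-\mathbb E\ell_{u,t},\qquad X=Y_u-\mathbb EY_u,\qquad D=\xi_0-X=\ell_{u,0}-Y_u.$$
Both $X$ and $D$ have mean zero and entries in $[-1,1]$.

Let $p^0$ be the Gibbs distribution with $Y_u$ replaced by $\mathbb EY_u$. It is independent of user $u$. Put $\tilde X_f=X_f-\langle p^0,X\rangle$ and $V=\sum_fp^0_f\tilde X_f^2$. Then
$$p_f=\frac{p^0_fe^{-\tau\tilde X_f}}{\sum_{f'}p^0_{f'}e^{-\tau\tilde X_{f'}}}.$$
Since $|\tau\tilde X_f|\le2$, the denominator lies in $[1,1+C\tau^2V]$. Taylor's theorem gives
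$$p_f=p^0_f-\tau p^0_f\tilde X_f+r_f,\qquad|r_f|\le C\tau^2p^0_f(\tilde X_f^2+V). \tag{3}$$

Let $H=\mathbb E[\operatorname{diag}(p^0)-p^0(p^0)^\top]$, which is positive semidefinite. By independence, $\mathbb E\langle p^0,D\rangle=0$ and $\mathbb EV=\mathbb E[X^\top HX]$. Hence
$$\Delta_u\le-\tau\,\mathbb E[D^\top HX]+C\tau^2\,\mathbb E[X^\top HX]. \tag{4}$$

**Step 2: Pass to frequencies.** By the Herglotz–Cramér theorem, there is a Hermitian positive semidefinite matrix measure $F$ such that
$$\mathbb E[\xi_s\xi_t^\top]=\int e^{i(s-t)\theta}\,dF(\theta).$$
The scalar measure $\nu=\operatorname{tr}(HF)$ is nonnegative. Its mass is
$$\mathbb E[\xi_0^\top H\xi_0]\le\sum_f\mathbb E[p^0_f]\operatorname{Var}\xi_0(f)\le\tfrac14 .$$
Also $\mathbb E[X^\top HX]=\int A\,d\nu$ and $\mathbb E[\xi_0^\top HX]=\int\operatorname{Re}W\,d\nu$, where $W$ is the transform of $w^{(u)}$. Using (4), Lemma 1 and $A\le|W|$,
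$$\Delta_u\le\tau\int B\,d\nu+C\tau^2\int A\,d\nu\le\frac{\tau\kappa_u^2}4+C(\kappa_u+\tau)\cdot\tau\int|W|\,d\nu. \tag{5}$$

**Step 3: Bound the integral by information.** Let $I_u$ be the mutual information between $\hat f$ and $Y_u$. We claim that
$$\tau\int|W|\,d\nu\le C\big(\sqrt{I_u}+\tau^2\big). \tag{6}$$

Let $e_f$ be the coordinate vectors and $h_f=He_f$, so that $d\nu=\sum_fe_f^\top\,dF\,h_f$. Cauchy–Schwarz for the positive measure $F$ gives
$$\int|W|\,d\nu\le\sum_f\Big(\int e_f^\top dF\,e_f\Big)^{1/2}\Big(\int|W|^2\,h_f^\top dF\,h_f\Big)^{1/2}\le\frac12\sum_f\|(HX)_f\|_{L^2}.$$

Put $\pi_f=\mathbb P(\hat f=f\mid X)$ and $\bar\pi_f=\mathbb E\pi_f$. Conditioning (3) on $X$ shows that
$$\big|\pi_f-\mathbb Ep_f^0+\tau(HX)_f\big|\le C\tau^2\,\mathbb Ep^0_f.$$
Since $(HX)_f$ has mean zero, it follows that
$$\tau\sum_f\|(HX)_f\|_{L^2}\le\sum_f\sqrt{\operatorname{Var}\pi_f}+C\tau^2\le\Big(\sum_f\frac{\operatorname{Var}\pi_f}{\bar\pi_f}\Big)^{1/2}+C\tau^2 .$$

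We have $e^{-2}\le p_f/p_f^0\le e^2$, so $\pi_f/\bar\pi_f\le e^4$. On $[0,e^4]$, the inequality $(y-1)^2\le C(y\log y-y+1)$ holds. Thus $\sum_f\operatorname{Var}(\pi_f)/\bar\pi_f\le CI_u$, which proves (6).

**Step 4: Sum over users.** Because the users are independent,
$$\sum_uI_u\le I(\hat f;Y_1,\dots,Y_m)\le d.$$
Combine (2), (5) and (6), and use Cauchy–Schwarz and $\tau^2\le\varepsilon$. The excess risk is at most
$$\frac{\varepsilon^2}\tau+\frac{\tau\bar\kappa^2}4+C(\bar\kappa+\tau)\varepsilon\le C(\bar\kappa\varepsilon+\varepsilon^{3/2}).\qquad∎$$

### A.2 The Lower Bound of Theorem 1

We hide one good model among decoys whose apparent advantage shrinks at test time. We work with rewards $R\in[-3,3]$, corresponding to losses $(3-R)/6$.

**Step 1: Decoys.** By continuity, there is a frequency $\theta\in(2\pi/Q)\mathbb Z$, with $Q$ a multiple of 4, at which $B>0$ and $B/\sqrt{A+B}\ge\kappa/2$. Fix it and write $W=|W|e^{i\chi}$. Note that $W\ne0$. Set
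$$J=\lceil B/A\rceil,\qquad\lambda=\frac B{JA}\in(0,1],\qquad\sigma=\sqrt{\frac{JA}m}.$$
Since $JA\le A+B\le3$,
$$\lambda\ge\frac\kappa{2\sqrt3},\qquad\lambda\sigma\ge\frac\kappa{2\sqrt m}. \tag{7}$$

For each user and each decoy, draw independent phases $\psi_1,\dots,\psi_J$, uniform on the multiples of $2\pi/Q$ modulo $2\pi$. The decoy's reward for that user is
$$R_t=\cos(\psi_1+\chi+\theta t)+|W|\sum_{j=2}^J\cos\psi_j .$$
This process is stationary. It lies in $[-3,3]$ because $(J-1)|W|\le B/|W|\le2$.

We have $\sum_kw_kR_{-k}=|W|\sum_{j=1}^J\cos\psi_j$. So the decoy's training reward $S$, averaged over users, is $|W|/m$ times a sum of $mJ$ i.i.d. cosines. In particular, $S$ is symmetric and $|S|\le3$.

Given $S$, each cosine has conditional mean $S/(J|W|)$, by exchangeability. Each $\sin\psi_1$ has conditional mean zero, by the symmetry $\psi_1\mapsto-\psi_1$. The decoy's test reward $\bar R_0$, averaged over users, therefore satisfies
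$$\mathbb E[\bar R_0\mid S]=\frac{\cos\chi+(J-1)|W|}{J|W|}\,S=(1-\lambda)S. \tag{8}$$

**Step 2: The hidden model.** Let $M_r$ be the expected maximum of $r$ independent copies of $S$. Take $3r$ models and choose $f^*$ uniformly among them. Independently, draw $\mu$ distributed as the maximum of $r$ copies of $S$. Give $f^*$ the constant reward $\mu$ for all users and times, and make every other model a decoy.

Each value of $(f^*,\mu)$ defines i.i.d. stationary users. Only finitely many loss vectors can occur. Take these vectors as the catalog, and define $\ell(f;x,y)=y_f$. This loss ignores the input, so no input transformation changes the objective. Up to an additive constant, it is the cross-entropy of the model $P_f(y)=e^{-y_f}/|\mathcal I|$, with the remaining mass on a dummy item.

The learner observes the vector $O$ of training rewards. By (8), its expected test reward, averaged over $(f^*,\mu)$, equals
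$$(1-\lambda)\,\mathbb EO_{\hat f}+\lambda\,\mathbb E\big[O_{\hat f}\mathbf 1\{\hat f=f^*\}\big]. \tag{9}$$
The largest entry of $O$ is distributed as the maximum of $4r-1$ copies of $S$. Hence $\mathbb EO_{\hat f}\le M_{4r}$.

Let $P_0$ be the law of $3r$ independent copies $S_1,\dots,S_{3r}$, and let $Z$ be their maximum. Since $\mathbb P(\mu=s)\le r\,\mathbb P(S=s)$,
$$\mathbb P(f^*=f,\ O=o)\le\tfrac13P_0(o)\qquad\text{for all }f,o.$$
The second expectation in (9) is thus at most $\frac13\mathbb EZ_+$. By symmetry,
$$\mathbb EZ_-\le\mathbb E\big[(S_1)_-\mathbf 1\{S_2<0,\,S_3<0\}\big]\le\tfrac14\mathbb EZ_+ .$$
So $\mathbb EZ_+\le\frac43M_{3r}$, and the second expectation in (9) is at most $\frac12M_{4r}$.

The best fixed model has expected reward at least $\mu$, and $\mathbb E\mu=M_r$. For every learner, the average excess in reward units is therefore at least
$$\frac\lambda2M_{4r}-(M_{4r}-M_r). \tag{10}$$

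**Step 3: Choice of $r$.** Hoeffding's lemma gives $M_r\le\sigma\sqrt{2\log r}$.

For the reverse bound, we use a standard estimate: if $2\le r\le e^N$, the expected maximum of $r$ independent sums of $N$ random signs is at least $c\sqrt{N\log r}$. Each cosine is distributed as an independent sign times its absolute value, and $\mathbb E|\cos\psi|\ge\mathbb E\cos^2\psi=\frac12$. Jensen's inequality, conditional on the signs, gives
$$M_r\ge c\sigma\sqrt{\log r}\qquad\text{for }2\le r\le e^m .$$

Let $h=\lfloor d/(2\log4)\rfloor\ge d/6$, and consider $r=4^i$ for $h\le i<2h$. Each such $r$ has $d/2\le\log(4r)\le d\le m$. So the class is admissible and $M_{4r}\ge c\sigma\sqrt d$.

The $h$ increments $M_{4r}-M_r$ telescope to at most $\sigma\sqrt{2d}$. One of them is therefore at most $C\sigma/\sqrt d$. For that $r$, (10) is at least
$$\sigma\sqrt d\,(c\lambda-C/d).$$
By (7), this is at least $c\kappa\varepsilon$ once $d\ge C_0/\kappa$, for a universal $C_0$. This proves the lower bound.

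The last assertion of Theorem 1 follows because $m\ge dn^2$ implies $\sqrt\varepsilon\le n^{-1/2}\le2\kappa$. ∎

### A.3 Remaining Parts of Theorem 4

**Part 2.** Group the users by length. Let group $j$ have size $m_j$ and index $\kappa_j$, and put
$$d_j=\frac{d\,m_j\kappa_j^2}{m\bar\kappa^2}.$$
Then $\sum_jd_j=d$. Since $\kappa_j^2/\bar\kappa^2\le8n$, we also have $d_j\le m_j$.

Give constant losses to the groups with $d_j<2C_0\sqrt n$. There are at most $n$ groups, so these account for at most $d/2$ of the sum. For each remaining group, use an independent copy of the construction in A.2 with parameters $(m_j,d_j)$. Take the product model class, with group $j$'s loss depending only on coordinate $j$.

Reveal each group's objective to the learner. For any one group, the others supply only independent randomness. The excess risks therefore add, giving at least
$$\sum_j\frac{m_j}m\,c\kappa_j\sqrt{\frac{d_j}{m_j}}=\frac{c\bar\kappa}{\sqrt{md}}\sum_jd_j\ge\frac c2\,\bar\kappa\varepsilon,$$
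where the sums run over the remaining groups.

**Part 3.** Let $U=\{u:a_u<1/m\}$ and $b_u=\mathbf 1_U(u)-a(U)$. One model has loss $1/2$ everywhere. A second has constant loss $(1\pm b_u)/2$ for user $u$, with a common unknown sign. Both signs give the same objective. The two models' test losses differ by $\pm\frac12\mathrm{TV}(a,\mathrm{uniform})$. Under one of the signs, the learner picks the worse model with probability at least $1/2$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Upper Bound

Every strategy has $\mathcal R(w)\le\sqrt2\,\varepsilon$. Indeed, ERM has excess risk at most $\mathbb E\max_f(L_0-L_w)(f)$, and Hoeffding's maximal inequality applies across users. This handles $\beta\le0$ and $\beta=\infty$.

**Lemma 2.** *Let $w$ be nonincreasing, put $w_{n+1}=0$, and define the probability vector $v_k=(w_k-w_{k+1})/w_1$. Then*
$$\mathcal R(w)\le\sqrt2\,\big(\sqrt{w_1}+\mathrm{TV}(v,w)\big)\,\varepsilon .$$

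*Proof.* Use the Gibbs learner, and let $\Phi(L)=-\eta^{-1}\log\sum_fe^{-\eta L(f)}$. Shift one user's history forward by one step. This preserves the law of $L_w$ and changes its value by $\delta D$, where
$$\delta=w_1/m,\qquad D=\ell_{u,0}-\sum_kv_k\ell_{u,-k}.$$
Hoeffding's lemma under $p$ gives
$$\Phi(L_w+\delta D)-\Phi(L_w)\ge\delta\langle p,D\rangle-\eta\delta^2/2 .$$
The left side has mean zero. Averaging over users yields
$$\mathbb EL_0(\hat f)\le\mathbb EL_v(\hat f)+\frac{\eta w_1}{2m}.$$

Each entry of $L_v-L_w$ is an average of independent centered variables bounded by $\mathrm{TV}(v,w)$. Hence $\mathbb E(L_v-L_w)(\hat f)\le\sqrt2\,\mathrm{TV}(v,w)\,\varepsilon$. Finally, $\mathbb EL_w(\hat f)\le\min_f\mathbb EL_0(f)+d/\eta$. Adding these bounds and optimizing $\eta$ proves the lemma. ∎

*Remark.* For $w_k\propto(1-\frac{\log n}n)^k$, we have $w_1\le2\log n/n$ and $\mathrm{TV}(v,w)\le1/n$. This strategy has effective length at least $cn/\log n$ for every $m\ge d$.

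Now let $0<\beta<\infty$, and index targets by position $j=n+1-k$. We use
$$j^q/q\le\sum_{i\le j}i^\beta\le(j+1)^q/q. \tag{11}$$
This gives $w_1\le q/n$.

Let $v^{(b)}$ be the law of $\lceil nV\rceil$, where $\mathbb P(V\le y)=y^b$ on $[0,1]$. Then $v=v^{(\beta)}$. The densities of $V$ for $b=\beta$ and $b=q$ cross once, so
$$\mathrm{TV}(v^{(\beta)},v^{(q)})\le\max_y(y^\beta-y^q)\le1/q.$$
At position $j$, the mass of $v^{(q)}$ is at most $qj^\beta/n^q$, and that of $w$ is at least $qj^\beta/(n+1)^q$. Thus
$$\mathrm{TV}(v^{(q)},w)\le1-\Big(\frac n{n+1}\Big)^q\le\frac qn.$$
Lemma 2 and the bound $\sqrt2\,\varepsilon$ together give $\mathcal R(w^\beta)\le C\rho(\beta)\varepsilon$.

### B.2 The Lower Bound

By Theorem 1, it suffices to prove $\kappa(w^\beta)\ge c\rho(\beta)$. For $\beta=\infty$, this follows from $\|w\|_2=1$ and Lemma 1.

Let $K,K'$ be independent with law $w$. For $a>0$, the tent $\Lambda_a(s)=(1-|s|/a)_+$ is a characteristic function. Averaging $B$ against the corresponding distribution gives
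$$B^*\ge\mathbb E\Lambda_a(K-K')-\mathbb E\Lambda_a(K). \tag{12}$$

**Case $\beta\le0$.** The weights are nondecreasing, so $F_k=\mathbb P(K\le k)\le k/n$. Put $\phi(y)=(1-y)(1-2y)$, which decreases to its minimum at $y=3/4$. With $a=n$, (12) gives
$$B^*\ge\frac{\mathbb EK-\mathbb E|K-K'|}n=\frac1n\sum_{k=0}^{n-1}\phi(F_k)\ge\int_0^1\phi\big(\min(y,\tfrac34)\big)\,dy=\frac5{32}.$$
Lemma 1 gives $\kappa\ge c$.

**Case $0<\beta<\infty$.** Let $T\in[0,1]$ satisfy $\mathbb P(T>s)=(1-s)^q$. By (11), the distribution function of $n+1-K$ at $j$ lies between $(j/(n+1))^q$ and $((j+1)/n)^q$. Quantile coupling therefore gives
$$-1\le K-nT\le2 .$$

First, $\mathbb EK\le n/q+2$. At least half the mass of $w$ lies on $k\le2\mathbb EK$, so $\|w\|_2^2\ge1/(8\mathbb EK)$. By Lemma 1,
$$\kappa\ge c\min\{1,\sqrt{q/n}\}.$$

It remains to prove $\kappa\ge c/q$. Take $a=n/(2q)$ in (12), and let $(K',T')$ be an independent copy of $(K,T)$. The tent is $2q/n$-Lipschitz, so
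$$B^*\ge2q\int_0^{1/(2q)}\big[\mathbb P(T>s)-\mathbb P(|T-T'|>s)\big]\,ds-\frac{10q}n. \tag{13}$$

Let $T''=\min(T,T')$. Its law has density $2(1-y)^q$ relative to that of $T$, and $\mathbb ET''=1/(2q+1)$. From $(1-y-s)_+\le(1-y)(1-s)(1-sy)$ we get
$$\mathbb P(|T-T'|>s)=2\,\mathbb E(1-T'-s)_+^q\le(1-s)^q\,\mathbb E(1-sT'')^q .$$
For $s\le1/(2q)$, we have $(1-s)^q\ge\frac12$ and $1-(1-sT'')^q\ge qsT''/2$. The integrand in (13) is thus at least $s/12$, and
$$B^*\ge\frac1{48q}-\frac{10q}n .$$
If $q^2\le n/960$, then $B^*\ge1/(96q)$ and Lemma 1 applies. Otherwise, $\kappa\ge1/(2\sqrt n)\ge c/q$.

The two listed consequences follow because $\rho\asymp1$ at $\beta\in\{0,1,\infty\}$, while $\rho\ge n^{-1/3}$ for all $\beta$ and $\rho(n^{1/3})\asymp n^{-1/3}$. ∎

## Appendix C. Proof of Theorem 3

**A Unitary Representation.** Let $U$ be the $2\times2$ rotation by $\varphi$, and define
$$G(z)=\big[\,U\,(\operatorname{diag}(1,z)\,U)^n\,\big]_{11}.$$
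The matrix is unitary for $|z|=1$, so $|G(z)|\le1$ there. Also $G(1)=\cos((n+1)\varphi)=-1$.

Expand this entry over paths in $\{1,2\}$ with $n+1$ steps that start and end at 1. A path that visits state 2 exactly $k$ times, in $j$ maximal runs, contributes $(-1)^jg\tan^{2j}\varphi\cdot z^k$. There are $\binom{k-1}{j-1}\binom{n+1-k}j$ such paths. Comparing with (1),
$$G(z)=g-(1+g)\sum_{k=1}^nw^{\rm BW}_kz^k .$$
Setting $z=1$ shows that the weights sum to one.

**Nonnegativity.** Put $\zeta=\tan^2\varphi$. Since $\cos\varphi\ge1-2\varphi/\pi$, we have $\zeta\le\pi^2/(n-1)^2$. Fix $k$, and put
$$a=k-1,\qquad b=n-k,\qquad y=\zeta ab\le\pi^2/4.$$
Let $t_j$ be the absolute value of the $j$th summand in (1). Until the terms vanish,
$$\frac{t_{j+1}}{t_j}=\frac{\zeta(a+1-j)(b+1-j)}{j(j+1)}\le\frac y{j(j+1)} .$$
If $y\le2$, the terms are nonincreasing and the alternating sum is nonnegative. This covers $2\le n\le9$, where $(n-1)\tan\varphi<2.6$.

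Suppose $y>2$, so that $n\ge10$. Then
$$\zeta(a-1)(b-1)=y-\zeta(n-2)\ge y-\pi^2/n\ge y-1 .$$
Hence $t_2=yt_1/2$, $t_3\ge(y-1)t_2/6$ and $t_4\le0.21\,t_3$. The terms are nonincreasing from $t_2$ onward, so the sum is at least
$$t_1-t_2+t_3-t_4\ge t_1\Big[1-\frac y2\Big(1-\frac{0.79\,(y-1)}6\Big)\Big].$$
The bracket decreases on $[2,\pi^2/4]$ and exceeds $0.004$ at the right endpoint. The weights are therefore nonnegative.

**The Bound on $\kappa$.** Expanding $|g-(1+g)W|^2\le1$ and dividing by $1+g$ gives
$$(1+g)B+(1-g)\operatorname{Re}W\le1-g .$$
Since $|W|\le1$,
$$B\le2(1-g)\le(n+1)\varphi^2=\frac{\pi^2}{n+1}.$$
Lemma 1 gives $\kappa\le\pi/\sqrt{n+1}$, and Theorem 1 gives the remaining claims. ∎
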